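\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{\textbf{A Distributed One-Step Estimator That Is Efficient\\ for Every Bit Budget and Every Local Sample Size}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $N$ observations from an unknown distribution be stored on $k$ machines, $n$ on each. Huang and Huo showed that two rounds of real-valued messages recover the limiting distribution of the centralized M-estimator when $k=O(\sqrt N)$ and the criterion has a Lipschitz Hessian and eight moments. We determine the best possible mean squared error, with its exact leading constant, when each machine may send only $b$ bits. For arbitrary $n$ and $b$ with $k/\log N\to\infty$, the local asymptotic minimax risk over all interactive protocols is $V_{n,b}/N$, where $V_{n,b}$ is a squared norm of the influence function. A quantized one-step estimator attains this risk. It uses two rounds when $k=o(N^{3/4})$, and a number of rounds depending only on the dimension for every larger $k$. It allows nondifferentiable concave criteria and needs only a moment of order greater than two. In particular, centralized efficiency is reached when $b\to\infty$, however slowly. With one bit per machine and $n\to\infty$, the optimal constant is $\frac\pi2(\Tr\Sigma^{1/2})^2$, where $\Sigma$ is the centralized asymptotic covariance.
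\end{abstract}

\section{Introduction}
When data are spread over many machines, transmitting information is often more expensive than computing with it. One then wants to know how little can be sent before an estimator loses accuracy, and how much accuracy is lost when still less is sent. We answer both questions for M-estimation in a fixed dimension $d$, with $N=nk$ independent observations divided equally among $k$ machines.

Our starting point is the one-step estimator of Huang and Huo \cite{HH}. It averages the local M-estimators, as in Zhang, Duchi and Wainwright \cite{ZDW}, and then takes a Newton step with the pooled gradient and Hessian. For $k=O(\sqrt N)$ it has the centralized limit $\mathbf N(0,\Sigma)$ and mean squared error at most $2\Tr\Sigma/N+O(N^{-2})$. Each machine sends order $d^2$ real numbers.

Later work has relaxed the restriction on $k$. Jordan, Lee and Yang \cite{JLY} and Fan, Guo and Wang \cite{FGW} exchange gradients over several rounds, with more rounds as $\log N/\log n$ increases. Zhu, Li and Wang \cite{ZLW} obtain efficiency in two rounds for $k=o(N^{3/4})$ and smooth criteria, a range that is also visible in the remainder term of \cite{HH}. Chen, Liu and Zhang \cite{CLZ} and Tan, Battey and Zhou \cite{TBZ} give iterative methods for nonsmooth losses. All of these methods send real vectors. Salehkaleybar, Sharifnassab and Golestani \cite{SSG} count bits and allow bounded $n$. They determine the one-round error for losses with Lipschitz gradients up to logarithmic factors.

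A second line of work studies the limits imposed by a bit budget. Zhang, Duchi, Jordan and Wainwright \cite{ZDJW} and Barnes, Han and \"Ozg\"ur \cite{BHO} prove lower bounds on the order of the risk. Exact constants are known in some parametric models. Venkitasubramaniam, Tong and Swami \cite{VTS} study quantizers of the score. Kipnis and Duchi \cite{KD} find the best one-bit variance in a class of scalar location families with known density, attain it in two rounds, and obtain the factor $\pi/2$ for the normal family. Kumar and Vatedka \cite{KV} allow an unknown scale. For the mean of an unknown distribution, Lau and Scarlett \cite{LS1,LS2} and Miao \cite{Miao} construct one-bit estimators that are optimal up to constant factors.

In this paper we find the efficiency bound for M-estimation from $b$ bits per machine when the distribution is unknown, and we attain it. To our knowledge neither was known. The results strengthen the main theorem of \cite{HH} in three ways.
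\begin{enumerate}
\item The estimator has the optimal leading constant for every $b\ge1$ and every $n\ge1$. No amount of interaction improves this constant. The conclusion of \cite{HH} is the case $b\to\infty$.
\item The criterion need not be differentiable, and eight moments are replaced by any $q>2$.
\item Two rounds cover $k=o(N^{3/4})$ under these weaker conditions, and $\lceil\log_2(d+3)\rceil+4$ rounds cover every larger $k$, including one observation per machine.
\end{enumerate}

These results do not follow by treating a local gradient as normal and applying a parametric quantizer. The normal approximation is typically in error by order $n^{-1/2}$, whereas $k$ messages detect errors of order $k^{-1/2}$. For instance, signs of local means locate the median of a local mean, which is typically at distance of order $1/n$ from the target. We instead split the gradient into a finitely valued part and a small remainder. The first part follows a multinomial model exactly, for every $n$. The mean of the remainder can be estimated by a vanishing fraction of the machines.

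Several ingredients have precedents. Multinomial approximation was used for semiparametric efficiency by Chamberlain \cite{Ch}, and Steinberger \cite{St} combines discretization with a two-stage design for parametric estimation under local privacy. Our auxiliary one-bit averaging routine is a version of those in \cite{LS1,LS2,Miao}. The lower bound uses quantized Fisher information and the van Trees inequality, as do \cite{BHO,KD}.

Section~\ref{sec:form} defines the bound and the estimator. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} evaluates the bound in examples, and Section~\ref{sec:con} concludes. Proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}
\subsection{Notations}
Machine $i$ holds a set $S_i$ of $n$ observations, and all $N=nk$ observations are i.i.d.\ with unknown law $P$. The known criterion $m(x;\theta)$ is jointly measurable, and is continuous and concave in $\theta\in\Theta\subset\R^d$. At interior points of $\Theta$, let $\dot m(x;\theta)$ be a jointly measurable supergradient. At all other points of $\R^d$, set $\dot m=0$. Write
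\[
\dot M_i(\theta)=\frac1n\sum_{x\in S_i}\dot m(x;\theta),\qquad \Psi(\theta)=\E\,\dot m(X;\theta).
\]
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random vector. The coordinate vectors are $e_1,\dots,e_d$, and $e_0=0$. Limits are taken as $N\to\infty$, and $n,k,b$ may all depend on $N$.

In a \emph{$b$-bit protocol}, all parties share a random seed and see all transmitted bits. The seed and the earlier bits determine who speaks next and when to stop. The speaker's bit may also depend on its own data. Each machine sends at most $b$ bits in total, and the center computes the estimate from the seed and the transcript. A \emph{round} is a batch of messages that depend only on the seed, the senders' data and earlier rounds. Broadcasts from the center are not charged.

\subsection{Review on M-estimators}
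Let $\theta_0$ maximize the population criterion, and let $H$ be the derivative of $\Psi$ at $\theta_0$. The influence function and its covariance are
\[
\varphi(x)=-H^{-1}\dot m(x;\theta_0),\qquad \Sigma=\E\,\varphi\varphi^\top .
\]
The centralized M-estimator satisfies $\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma)$; see \cite{Ni} for the nonsmooth concave case. To exclude superefficiency, we evaluate risks over the neighborhoods
\[
\mathcal P_N(c)=\{P':\ |dP'/dP-1|\le c/\sqrt N\}.
\]
The target under $P'$ is any maximizer $\theta(P')$ of $\E_{P'}[m(X;\theta)-m(X;\theta_0)]$.

\subsection{The Efficiency Bound for $b$ Bits}
A \emph{$b$-bit quantizer} is a map $Q=Q(X_1,\dots,X_n,U)\in\{1,\dots,2^b\}$, where the seed $U$ is independent of the data. A \emph{$b$-bit statistic} is a square integrable, mean zero vector $r=r(Q,U)\in\R^d$. We say that $r$ \emph{represents} the function
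\[
f(x)=n^{-1/2}\sum_{j=1}^n\E[r\mid X_j=x].
\]
Equivalently, $f$ has mean zero and, for every scalar $s\in L^2(P)$,
\begin{equation}\label{eq:rep}
\E\Big[r\cdot n^{-1/2}\sum_j s(X_j)\Big]=\E[f(X)s(X)].
\end{equation}
Thus the mean of $r$ responds to small changes of $P$ in the same way as the mean of $n^{-1/2}\sum_jf(X_j)$. For a fixed quantizer, this is the adjoint score equation of van der Vaart \cite{vdV}. Define
\begin{equation}\label{eq:V}
\|f\|_{n,b}=\inf\{\|r\|_{L^2}: r\text{ is a $b$-bit statistic representing }f\},\qquad V_{n,b}=\|\varphi\|_{n,b}^2 .
\end{equation}

\subsection{Quantized One-step Estimator}\label{sec:est}
The estimator uses no knowledge of $P$ or of the constants in our assumptions, and each machine speaks once. We define it for large $N$. There are two ways to start it.
\begin{itemize}
\item Start I applies when $k=o(N^{1-2^{-R}})$ for a fixed $R\ge2$. Put $\epsilon=\max\{\log N/k,\ k/N^{1-2^{-R}}\}$.
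\item Start II applies when $k>\sqrt N$. Put $\epsilon=\log N/k$ and $R=\lceil\log_2(d+3)\rceil+4$.
\end{itemize}
We assume $k/\log N\to\infty$, so that $\epsilon\to0$. Let $\Lambda=\lceil\log(1/\epsilon)\rceil$.

\paragraph{Labels.}
For an integer $\ell\ge1$, put $\tau=2^\ell$ and fix a finite $\tau^{-1}$-net $\mathcal G$ of $\Theta$. For $v\in\R^d$, obtain $[v]$ by clipping each coordinate to $[-\tau,\tau]$ and rounding to a nearest multiple of $1/\tau$. The array $([\dot m(x;g)])_{g\in\mathcal G}$ lies in an alphabet of size $A=(2\tau^2+1)^{d|\mathcal G|}$. The \emph{label} $a$ of an observation is this array, except that, independently with probability $\tau^{-6}$, it is replaced by a uniform element of the alphabet. We take $\ell$ to be the largest integer with $A\le\Lambda$. Then $\ell\to\infty$ and $\tau\le\Lambda$, and the law $\nu$ of a label satisfies $\nu_a\ge\Lambda^{-7}$ for all $a$.

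\paragraph{Averaging.}
To \emph{average} a local statistic means to estimate the expectation of each of its coordinates by the one-bit, one-round routine of Lemma~\ref{lem:mean}, using $K$ machines that have not yet spoken and a scale $\sigma$. Unless stated otherwise, $K=\lfloor k/\Lambda^2\rfloor$ and $\sigma=\Lambda/\sqrt n$.

\paragraph{Newton rounds.}
A Newton round at the point $\vartheta$ with step $h$ averages $\dot M_i(\vartheta+he_j)$ for $j=0,\dots,d$, giving $\hat\gamma_j$. Let $\hat H$ have columns $(\hat\gamma_j-\hat\gamma_0)/h$, $j=1,\dots,d$. Let $\hat H^-=\hat H^{-1}$ if this inverse exists and has norm at most $\Lambda$, and let $\hat H^-=0$ otherwise. The next point is $\vartheta-\hat H^-\hat\gamma_0$, and the next step is $\max\{h^2,N^{-1/4}\}$.

\medskip
The whole procedure is as follows.
\begin{enumerate}
\item \emph{Round 1.} Average the local label frequencies, and project the result onto the probability vectors with all entries at least $\Lambda^{-7}$. Call the projection $\hat\nu$.

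Under Start I, also run a modified Newton round with $h=n^{-1/2}$. Machine $i$ computes an M-estimator $\tilde\theta_i$ from its first $\lfloor n/2\rfloor$ observations. The center obtains $\vartheta$ by averaging $\tilde\theta_i$. It obtains $\hat\gamma_j$ by averaging the projection onto the unit ball of the mean of $\dot m(x;\tilde\theta_i+he_j)$ over the remaining local observations.

Under Start II, obtain the next point from the one-bit tournament of Lemma~\ref{lem:tour} instead, and let the next step be $N^{-1/(8d+24)}$.

\item \emph{Rounds $2,\dots,R-1$.} Run Newton rounds. (There are none if $R=2$.) Let $\theta^{(0)}$ be the point produced by round $R-1$, and let $W$ be the matrix $\hat H^-$ of that round.

\item \emph{Design of the quantizer.} Let $g\in\mathcal G$ be nearest to $\theta^{(0)}$, and let $\beta(a)\in\R^d$ be the entry of the array $a$ at $g$. Put
\[
\bar\beta(\hat\nu)=\sum_a\hat\nu_a\beta(a),\qquad \hat f(a)=-W\{\beta(a)-\bar\beta(\hat\nu)\}.
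\]
Let $s(a)\in\R^{A-1}$ list an orthonormal basis of the mean zero functions in $L^2(\hat\nu)$, and write $\hat f=Bs$. For a $b$-bit quantizer $Q$ of $n$ labels, define
\[
Z=n^{-1/2}\sum_js(a_j),\qquad \hat Z=\E_{\hat\nu}[Z\mid Q,U],\qquad J=\E_{\hat\nu}\hat Z\hat Z^\top .
\]
With $\eta=k^{-1/4}$, choose $Q$ to minimize $\Tr[B(J+\eta I)^{-1}B^\top]$ to within $1/\ell$. Set
\[
D=B(J+\eta I)^{-1},\qquad r=D\hat Z,\qquad \hat\Gamma=DJD^\top .
\]

\item \emph{Round $R$.} Obtain a new $\hat H^-$ from a Newton round at $\theta^{(0)}$ with step $N^{-1/4}$. Obtain $\hat\rho$ by averaging the local mean of $\dot m(x;\theta^{(0)})-\beta(a)$, with $K=\lfloor k/\ell\rfloor$ and $\sigma=\ell^{-2}n^{-1/2}$. Every remaining machine sends $Q$, computed with its own independent seed. Let $\bar r$ be the mean of the resulting values of $r$, and let $\Pi$ be projection onto the unit ball. The estimator is
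\begin{equation}\label{eq:est}
\theta^{(1)}=\theta^{(0)}-\hat H^-\{\hat\rho+\bar\beta(\hat\nu)\}+n^{-1/2}\,\Pi(\bar r).
\end{equation}
\end{enumerate}
The auxiliary tasks use $O(k/\ell)$ machines, and under Start II a further $o(\sqrt N)$. Hence $(1-o(1))k$ machines contribute to $\bar r$.

\section{Main Results}\label{sec:main}
\subsection{Assumptions}
The first assumption concerns the domain of the concave criterion.
\begin{assumption}[parameter space]\label{as:1}
$\Theta$ is compact and convex, and its interior contains the ball $B_\delta=\{\theta:\|\theta-\theta_0\|\le\delta\}$ for some $\delta>0$.
\end{assumption}
Smoothness is required only of the population gradient, and only at $\theta_0$.
\begin{assumption}[invertibility]\label{as:2}
There are a symmetric matrix $H\preceq-\lambda I$, with $\lambda>0$, and a constant $L$ such that $\|\Psi(\theta)-H(\theta-\theta_0)\|\le L\|\theta-\theta_0\|^2$ on $B_\delta$.
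\end{assumption}
\begin{assumption}[moments]\label{as:3}
For some $q>2$, $\sup_{\theta\in B_\delta}\E\|\dot m(X;\theta)\|^q<\infty$.
\end{assumption}
The conditions of \cite{HH}, where interiority of $\theta_0$ is implicit, imply these with $q=8$. Linear quantile regression also satisfies them if the covariates have three moments, the conditional densities are uniformly Lipschitz, and $H$ is nonsingular.

\subsection{Asymptotic Properties and Mean Squared Error}
\begin{theorem}\label{thm:up}
Let Assumptions \ref{as:1}--\ref{as:3} hold. Let $n\ge1$ and $b\ge1$ be arbitrary sequences with $k/\log N\to\infty$. The estimator \eqref{eq:est} is computed by a $b$-bit protocol, and for every fixed $c\ge0$,
\[
\sup_{P'\in\mathcal P_N(c)}\Big|N\,\E_{P'}\|\theta^{(1)}-\theta(P')\|^2-V_{n,b}\Big|\longrightarrow0 .
\]
If $\Sigma$ is nonsingular, then under $P$,
\[
\sqrt N\,\hat\Gamma^{-1/2}(\theta^{(1)}-\theta_0)\xrightarrow{d}\mathbf N(0,I).
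\]
Two rounds suffice if $k=o(N^{3/4})$, and $R$ rounds suffice if $k=o(N^{1-2^{-R}})$ for a fixed $R\ge2$. With no upper restriction on $k$, at most $\lceil\log_2(d+3)\rceil+4$ rounds suffice.
\end{theorem}
The proof is in Appendix~\ref{app:up}. For the last sentence, use Start I with $R=2$ when $k\le\sqrt N$, and Start II otherwise. The center knows $\hat\Gamma$, so confidence regions need no further communication.

A growing budget recovers the centralized limit, and in that case $k$ may also be small.
\begin{corollary}\label{cor:eff}
Let Assumptions \ref{as:1}--\ref{as:3} hold, with $b\to\infty$ and $kb/\log N\to\infty$. There is a $b$-bit protocol, with the numbers of rounds given in Theorem~\ref{thm:up}, for which
\[
\sqrt N(\theta^{(1)}-\theta_0)\xrightarrow{d}\mathbf N(0,\Sigma),\qquad \E\|\theta^{(1)}-\theta_0\|^2=\frac{\Tr\Sigma+o(1)}N .
\]
\end{corollary}

\subsection{A Matching Lower Bound}
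\begin{theorem}\label{thm:low}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $k\to\infty$, and let $n,b\ge1$ be arbitrary sequences. Then
\[
\lim_{c\to\infty}\ \liminf_{N\to\infty}\Big[\inf_{\check\theta}\sup_{P'\in\mathcal P_N(c)}N\,\E_{P'}\|\check\theta-\theta(P')\|^2-V_{n,b}\Big]\ge0 .
\]
The infimum is over all $b$-bit protocols, which may use any number of rounds and may depend on $P$.
\end{theorem}
The proof is in Appendix~\ref{app:low}. Together, the two theorems identify $V_{n,b}$ as the local asymptotic minimax constant whenever $k/\log N\to\infty$.

\section{Examples}\label{sec:ex}
The bound can be evaluated at the extremes of $n$ and $b$.
\begin{proposition}\label{prop:ex}
Under Assumptions \ref{as:1}--\ref{as:3}, the following hold.
\begin{enumerate}
\item[(a)] $V_{n,b}\ge\Tr\Sigma$, and $V_{n,b}\to\Tr\Sigma$ as $b\to\infty$, uniformly in $n$. If $b$ is fixed and $\Sigma\ne0$, then $\liminf_{n\to\infty}V_{n,b}>\Tr\Sigma$.
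\item[(b)] $\lim_{n\to\infty}V_{n,1}=\frac\pi2(\Tr\Sigma^{1/2})^2$.
\item[(c)] If $d=1$ and $F$ is the distribution function of $\varphi(X)$, then $V_{1,1}=\big(\int\sqrt{F(y)(1-F(y))}\,dy\big)^2$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:ex}. By (a) and Theorem~\ref{thm:low}, when $n,k\to\infty$ and $\Sigma\neq0$, the condition $b\to\infty$ is necessary for centralized efficiency in the local minimax sense. By (b), for scalar parameters and large $n$, one bit costs the same factor $\pi/2$ as in the known normal family of \cite{KD}. This holds although $P$ is unknown, and however much faster $k$ grows than $n$.

For fixed $n$, the bound depends on more than $\Sigma$. Parts (b) and (c) give the following ratios $V_{n,1}/\Sigma$. In each row the protocol is not told the form of $P$.
\begin{center}
\begin{tabular}{|l|c|c|}\hline
target and true distribution & $n=1$ & $n\to\infty$\\ \hline
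median, positive Lipschitz density & $1$ & $\pi/2$\\
mean, uniform & $3\pi^2/16$ & $\pi/2$\\
mean, exponential & $\pi^2/4$ & $\pi/2$\\ \hline
\end{tabular}
\end{center}
In the last two rows, one bit per large block of observations is more accurate than one bit per observation.

\section{Conclusion}\label{sec:con}
A one-step correction attains the best possible first-order mean squared error under any per-machine bit budget, without smoothness of the sample criterion. The bound is the classical one with the $L^2$ norm of the influence function replaced by the norm in \eqref{eq:V}.

The result is asymptotic in a fixed dimension, and our remainder terms decay slowly. We do not give an efficient algorithm for the quantizer design in step 3, and we do not claim that the numbers of rounds are minimal. The exact constant when the total budget $kb$ is only of order $\log N$ is not determined here.

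\appendix
\section*{Appendix Overview}
Appendix~\ref{app:bit} treats one-bit averaging and the norm $\|\cdot\|_{n,b}$. Appendix~\ref{app:pilot} bounds the error of $\theta^{(0)}$. Appendices \ref{app:up}, \ref{app:low} and \ref{app:ex} prove the upper bound, the lower bound and Proposition~\ref{prop:ex}.

Throughout, fix $p\in(2,\min\{q,3\})$. Positive constants $C$ and $\kappa$ may change from line to line. They never depend on $n,k,b$ or on $P'\in\mathcal P_N(c)$. We use the following form of Rosenthal's inequality: for $w\ge2$ and i.i.d.\ mean zero scalars $\xi_j$,
\begin{equation*}
\Big\|n^{-1/2}\sum_{j=1}^n\xi_j\Big\|_{L^w}\le C_w\|\xi_1\|_{L^w}.
\end{equation*}
An event is \emph{negligible} if its probability is $o(N^{-w})$ for every $w$.

\section{One-bit Averaging and the $b$-bit Norm}\label{app:bit}
The first two lemmas use localization at the decoder and refinement by periodic residues; see \cite{LS1,LS2,Miao} for these ideas. We prove the versions that we need.

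\begin{lemma}\label{lem:code}
For each $\sigma>0$ there is a one-bit encoder of $y\in\R$, using a shared seed, with the following property. For any $y_0\in\sigma\mathbb Z$, which the encoder need not know, the decoder can form $\hat y$ with
\[
\E\hat y=y,\qquad \E(\hat y-y_0)^2\le C\sigma^2(1+|y-y_0|/\sigma)^p .
\]
\end{lemma}
\begin{proof}
Take $\sigma=1$. After unbiased random rounding to an adjacent integer, we may assume $y\in\mathbb Z$. For $j\ge1$, let $I_j$ consist of the integers $z$ with $|\lfloor z/2^j\rfloor-\lfloor y_0/2^j\rfloor|\le1$. These intervals are nested. The interval $I_j$ has $3\cdot2^j$ elements and contains every integer within $2^j$ of $y_0$. Let $y_j\in I_j$ be congruent to $y$ modulo $3\cdot2^j$.

For $j\ge0$, the difference $y_{j+1}-y_j$ depends on $y$ only through $u_j=\lfloor y/2^j\rfloor\bmod6$. This is clear for $j=0$. For $j\ge1$, both intervals are unions of aligned blocks of length $2^j$, and the two reductions keep the position within a block while reducing the block index modulo $3$ and $6$. Write the difference as $\Delta_j(u_j)$. Then $|\Delta_j|\le6\cdot2^j$, and $\Delta_j(u_j)=0$ when $j\ge1$ and $2^j\ge|y-y_0|$. Also $y-y_0=\sum_j\Delta_j(u_j)$.

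The seed selects $(j,u)$, with $j\ge0$ and $u\in\{0,\dots,5\}$, with probability $w_j=1/\{6(j+1)(j+2)\}$. The encoder sends $1\{u_j=u\}$, and the decoder sets $\hat y=y_0+1\{u_j=u\}\Delta_j(u)/w_j$. This is unbiased, and
\[
\E(\hat y-y_0)^2=\sum_j\Delta_j(u_j)^2/w_j\le C(1+|y-y_0|)^2\log^2(2+|y-y_0|).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:mean}
Let $K\le N$, $K/\log N\to\infty$, $\ell\to\infty$, $K/\ell\to\infty$ and $1/N\le\sigma\le N$. There is a one-round routine in which $K$ machines holding i.i.d.\ scalars $Y_i$ send one bit each and the center returns $\hat\mu\in[-N,N]$. If $\mu=\E Y_1\in[-N,N]$ and $\|Y_1-\mu\|_{L^p}\le\sigma$, then for each fixed $w$ and all large $N$,
\[
\|\hat\mu-\mu\|_{L^w}\le C_w\,\sigma\sqrt{\ell/K}.
\]
\end{lemma}
\begin{proof}
Each machine in the first half sends $\chi_i(Y_i)$, where $\chi_i(y)=\omega_i(\lfloor y/(4\sigma)+U_i\rfloor)$. Here $U_i$ is uniform on $[0,1)$ and the $\omega_i(z)$ are independent fair bits, all taken from the seed. For a fixed $y$,
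\[
\Pr\{\chi_i(Y_i)\ne\chi_i(y)\}=\tfrac12\E\min\{1,|Y_i-y|/(4\sigma)\}.
\]
This is at most $3/16$ if $|y-\mu|\le\sigma/2$, and at least $3/8$ if $|y-\mu|\ge4\sigma$. Let $y_0\in\sigma\mathbb Z\cap[-2N,2N]$ minimize the number of disagreements. By Hoeffding's inequality, $|y_0-\mu|\le4\sigma$ except on an event of probability at most $CN^2e^{-\kappa K}$, which is negligible.

The other machines use the encoder of Lemma~\ref{lem:code}, in the same round. The center decodes with $y_0$, forms $2\ell+1$ groups of nearly equal size, and returns the median of the group means, clipped to $[-N,N]$. Given $y_0$ with $|y_0-\mu|\le4\sigma$, the group means are independent and unbiased, with variance at most $v=C\sigma^2\ell/K$. The median then differs from $\mu$ by more than $t\ge2\sqrt v$ with probability at most $(4v/t^2)^{\ell+1}$. Integrating this tail proves the claim.
\end{proof}

\begin{lemma}\label{lem:norm}
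Let $f,f'\in L^p$ have mean zero, and put $T=n^{-1/2}\sum_jf(X_j)$.
\begin{enumerate}
\item[(i)] If $r$ represents $f$, then $\E rr^\top=\E ff^\top+\E(r-T)(r-T)^\top$.
\item[(ii)] Let $a$ be a function of one observation, and let a $b$-bit statistic $r$ represent $f_0\in L^2$. There is a $b$-bit statistic of $a(X_1),\dots,a(X_n)$ that has the same law as $r$ and represents $\E[f_0\mid a]$. In particular, $\|f\|_{n,b}$ depends only on the law of $f(X)$.
\item[(iii)] $\|f+f'\|_{n,b}\le\|f\|_{n,b}+\|f'\|_{n,b}$ and $\|f\|_{n,b}\le C\|f\|_{L^p}$, where $C$ depends only on $p$ and $d$.
\end{enumerate}
Consequently, for any coupling of the laws of $f$ and $f'$, even if they are defined on different sample spaces,
\begin{equation}\label{eq:cont}
\big|\,\|f\|_{n,b}-\|f'\|_{n,b}\big|\le C\|f-f'\|_{L^p}.
\end{equation}
\end{lemma}
\begin{proof}
(i) By \eqref{eq:rep}, $\E rT^\top=\E ff^\top=\E TT^\top$.

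(ii) Add a uniform variable to the seed, and use it to draw $Q'$ from the conditional law of $Q$ given $U$ and $a(X_1),\dots,a(X_n)$. Then $r'=r(Q',U)$ has the same joint law with these labels as $r$. Hence $\E[r'\mid X_j]=\E[r'\mid a(X_j)]=\E[r\mid a(X_j)]$, and summing over $j$ proves the first claim. Taking $a=f$ proves the second.

(iii) Let nonzero $r,r'$ represent $f,f'$, and put $w=\|r\|_{L^2}/(\|r\|_{L^2}+\|r'\|_{L^2})$. Let the seed select $r/w$ with probability $w$, and $r'/(1-w)$ otherwise. The result represents $f+f'$ and has norm $\|r\|_{L^2}+\|r'\|_{L^2}$.

For the second bound, let the seed select a uniform coordinate $j$. Encode $T_j$ by Lemma~\ref{lem:code} with $\sigma=\|f\|_{L^p}$ and $y_0=0$, and put $r=d\,\hat T_je_j$. The conditional mean of $r$ given the data is $T$, so $r$ represents $f$. Rosenthal's inequality gives $\|r\|_{L^2}\le C\sigma$.

Finally, (ii) lets us compute both norms in \eqref{eq:cont} on the space of the coupling, where (iii) applies.
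\end{proof}

\section{Error Bound of the Initial Estimator}\label{app:pilot}
In this appendix and the next, the data have law $P'\in\mathcal P_N(c)$. Put $\theta'=\theta(P')$ and $\Psi'(\theta)=\E_{P'}\dot m(X;\theta)$. We write $\xi\prec t_N$ if there is a $C$ such that, for every $w$, $\|\xi\|_{L^w}\le\Lambda^Ct_N$ for all large $N$, uniformly in $P'$. This relation respects sums and products. Since $\epsilon\ge1/k$, both $\Lambda^C\epsilon^\kappa$ and $\Lambda^Ck^{-\kappa}$ tend to zero. With the default $K$ and $\sigma$, Lemma~\ref{lem:mean} gives an error $\prec N^{-1/2}$. All points and Hessian estimates computed by the protocol are bounded by a fixed power of $N$, so negligible events do not affect our moment bounds.

\begin{lemma}\label{lem:pop}
For $\theta\in B_\delta$ and large $N$,
\begin{gather}
\|\dot m(X;\theta)-\dot m(X;\theta_0)\|_{L^p}\le C\|\theta-\theta_0\|^\kappa,\label{eq:hold}\\
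\theta'=\theta_0+\E_{P'}\varphi+O(1/N)=\theta_0+O(N^{-1/2}),\label{eq:target}\\
\|\Psi'(\theta)-H(\theta-\theta')\|\le C(\|\theta-\theta'\|^2+1/N).\label{eq:lin}
\end{gather}
\end{lemma}
\begin{proof}
The function $\Xi(\theta)=m(X;\theta_0)+\dot m(X;\theta_0)^\top(\theta-\theta_0)-m(X;\theta)$ is convex and nonnegative. Integrating the supergradient along a segment gives $\E_P\Xi(\theta)\le C\|\theta-\theta_0\|^2$ on $B_\delta$. Let $t=\|\theta-\theta_0\|\le\delta/(2\sqrt d)$. The vector $\dot m(X;\theta_0)-\dot m(X;\theta)$ is a subgradient of $\Xi$ at $\theta$. Its norm is therefore at most $t^{-1}$ times the maximum of $\Xi$ over $\theta_0+[-2t,2t]^d$, and this maximum is at most the sum over the vertices. Hence
\[
\E_P\|\dot m(X;\theta)-\dot m(X;\theta_0)\|\le C\|\theta-\theta_0\|.
\]
For larger $t$ the same bound follows from Assumption~\ref{as:3}. Interpolation between $L^1$ and $L^q$ gives \eqref{eq:hold} under $P$, and hence under $P'$.

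The last display also gives $\Psi'(\theta)=\Psi(\theta)-H\E_{P'}\varphi+O(N^{-1/2}\|\theta-\theta_0\|)$. Since $\E_{P'}\varphi=O(N^{-1/2})$, \eqref{eq:lin} holds with $\theta_*=\theta_0+\E_{P'}\varphi$ in place of $\theta'$. Thus $\Psi'(\theta)^\top(\theta-\theta_*)<0$ on the sphere $\|\theta-\theta_*\|=C'/N$, for a large constant $C'$. As $\Psi'$ is a supergradient of the population criterion, all maximizers lie inside this sphere. This proves \eqref{eq:target} and \eqref{eq:lin}.
\end{proof}

\begin{lemma}\label{lem:local}
Under Start I, $\|\tilde\theta_i-\theta_0\|_{L^p}\le Cn^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\psi_n$ be the mean of $\dot m$ over the observations that define $\tilde\theta_i$. Concavity gives $\psi_n(\theta)^\top(\tilde\theta_i-\theta)\ge0$ on $B_\delta$. Fix a small $\alpha>0$ and a finite $\alpha$-net of the unit sphere. Suppose that $t\le\delta$, that $\|\psi_n(\theta_0+te)-tHe\|\le\alpha t$ for all $e$ in the net, and that $u=\|\tilde\theta_i-\theta_0\|\ge2t$. For the $e$ nearest to $(\tilde\theta_i-\theta_0)/u$,
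\[
\psi_n(\theta_0+te)^\top(\tilde\theta_i-\theta_0-te)\le-(\lambda-\alpha)tu/2+(\|H\|+\alpha)\alpha tu<0,
\]
a contradiction. For $Cn^{-1/2}\le t\le t_0$, with $t_0$ a small constant, we have $\|\Psi'(\theta_0+te)-tHe\|\le\alpha t/2$. The inequalities of Rosenthal and Markov then give $\Pr(\|\tilde\theta_i-\theta_0\|\ge2t)\le C(nt^2)^{-q/2}$. Since $\Theta$ is bounded, this extends to all $t>0$ after enlarging $C$. Integrate and use $p<q$.
\end{proof}

\begin{lemma}\label{lem:tour}
In one round, $o(\sqrt N)$ machines sending one bit each can produce $\vartheta\in\Theta$ with $\|\vartheta-\theta_0\|\le CN^{-1/(8d+24)}$ outside a negligible event.
\end{lemma}
\begin{proof}
Put $u=N^{-1/(4d+12)}$ and take a $u$-net of $\Theta$ with $O(u^{-d})$ points. Let $\Delta(\theta,g)$ be the expectation of $m(X;\theta)-m(X;g)$ clipped to $[-1/u,1/u]$. Assign $\lceil u^{-5}\rceil$ machines to each ordered pair of net points. Each of them rounds the clipped difference for one observation to $\pm1/u$ without bias and sends the sign. This uses $O(u^{-2d-5})=o(\sqrt N)$ machines. By Hoeffding's inequality, all the resulting means $\hat\Delta$ are within $u$ of $\Delta$ outside a negligible event. Let $\vartheta$ maximize $\min_g\hat\Delta(\vartheta,g)$ over the net.

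Let $g_0$ be a net point within $u$ of $\theta_0$. For $\theta\in\Theta$, put $y=\theta_0+t(\theta-\theta_0)$ with a small fixed $t>0$. By concavity,
\[
m(X;\theta)-m(X;g_0)\le\dot m(X;y)^\top(\theta-y)+\dot m(X;\theta_0)^\top(y-\theta_0)+\dot m(X;g_0)^\top(\theta_0-g_0).
\]
The right side has bounded second moment and mean at most $-\kappa\|\theta-\theta_0\|^2+Cu$. Clipping is monotone and changes this mean by $O(u)$. Therefore $\Delta(\theta,g_0)\le-\kappa\|\theta-\theta_0\|^2+Cu$. Antisymmetry gives $\min_g\Delta(g_0,g)\ge-Cu$, so $\Delta(\vartheta,g_0)\ge-Cu$. It follows that $\|\vartheta-\theta_0\|^2\le Cu$.
\end{proof}

\begin{lemma}\label{lem:pilot}
Under either start, with $\hat H^-$ taken from round $R$,
\[
\theta^{(0)}-\theta'\prec\epsilon^{1/4}N^{-1/4},\quad W-H^{-1}\prec k^{-\kappa},\quad \hat H^--H^{-1}\prec N^{-1/4},\quad \hat\nu-\nu\prec N^{-1/2}.
\]
\end{lemma}
\begin{proof}
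The last bound follows from Lemma~\ref{lem:mean}. Suppose that a Newton round satisfies
\begin{equation}\label{eq:in}
\vartheta-\theta'\prec h,\qquad \hat\gamma_j-H(\vartheta+he_j-\theta')\prec h^2+N^{-1/2}\quad(0\le j\le d).
\end{equation}
Then $\hat H-H\prec h+N^{-1/2}/h$. We always have $\|\hat H^--H^{-1}\|\le C\Lambda\|\hat H-H\|$. Indeed, if $\hat H^-\ne0$, the difference is $\hat H^{-1}(H-\hat H)H^{-1}$, and otherwise $\|\hat H-H\|\ge\lambda-1/\Lambda$. Consequently
\begin{equation}\label{eq:out}
\hat H^--H^{-1}\prec h+N^{-1/2}/h,\qquad \vartheta-\hat H^-\hat\gamma_0-\theta'\prec h^2+N^{-1/2}.
\end{equation}

Consider round 1 under Start I, and put $y=\tilde\theta_i+he_j$. Lemma~\ref{lem:local} gives $\|y-\theta'\|_{L^p}\le Cn^{-1/2}$. Given $y\in B_\delta$, the mean gradient over the remaining observations has expectation $\Psi'(y)$ and $L^p$ norm at most $C(\|y-\theta'\|+n^{-1/2})$. Projection onto the unit ball moves a vector $v$ by at most $\|v\|^2$. If $y\notin B_\delta$, the projected gradient and $H(y-\theta')$ are bounded, while $\|y-\theta'\|\ge\delta/2$. By \eqref{eq:lin}, the projected gradient therefore has mean $H(\E y-\theta')+O(1/n)$ and $L^p$ norm $O(n^{-1/2})$. Lemma~\ref{lem:mean} applies to it and to $\tilde\theta_i$, and gives \eqref{eq:in}.

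In every other Newton round, $h\le N^{-\kappa}$. If $\vartheta-\theta'\prec h$, then all points $\vartheta+he_j$ lie in $B_\delta$ outside a negligible event. The machines used are independent of $\vartheta$, so Lemma~\ref{lem:mean} and \eqref{eq:lin} give the second part of \eqref{eq:in}. The first part follows inductively from \eqref{eq:out}, beginning with round 1 or with Lemma~\ref{lem:tour}.

Under Start I we obtain $\theta^{(0)}-\theta'\prec n^{-2^{R-2}}+N^{-1/2}$. Since $n\ge N^{2^{-R}}/\epsilon$ and $\epsilon\ge1/N$, this is at most $2\epsilon^{1/4}N^{-1/4}$. Under Start II, the step in round $R-1$ is $N^{-1/4}$, because $2^{R-3}\ge2(d+3)$. Hence $\theta^{(0)}-\theta'\prec N^{-1/2}$. The two matrix bounds follow from \eqref{eq:out} in rounds $R-1$ and $R$. When $R=2$, the bound for $W$ is $n^{-1/2}+k^{-1/2}$, and $n\ge N^{1/4}$.
\end{proof}

\section{Proof of Theorem \ref{thm:up} and Corollary \ref{cor:eff}}\label{app:up}
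\paragraph{Step 1: reduction to the quantized messages.}
Let $E_0=\{\|\theta^{(0)}-\theta_0\|\le1/\tau\}$. Its complement is negligible. Condition on the first $R-1$ rounds. On $E_0$ we have $\|g-\theta_0\|\le2/\tau$. For a fresh observation under $P$ or $P'$,
\begin{equation}\label{eq:res}
\|\beta(a)-\dot m(X;\theta_0)\|_{L^p}+\|\beta(a)-\dot m(X;\theta^{(0)})\|_{L^p}\le C\tau^{-\kappa}.
\end{equation}
Here \eqref{eq:hold} controls the change of parameter. Clipping, rounding and label replacement cost $O(\tau^{1-q/p})$, $O(\tau^{-1})$ and $O(\tau^{1-6/p})$, respectively.

Since $\tau^{-\kappa}=o(\ell^{-2})$, the scale used for $\hat\rho$ is valid in Lemma~\ref{lem:mean}. With $\rho=\Psi'(\theta^{(0)})-\bar\beta(\nu)$, we get $\|(\hat\rho-\rho)1_{E_0}\|_{L^4}\le C/(\ell\sqrt N)$. Put $\Delta=\bar\beta(\nu)-\bar\beta(\hat\nu)$, so that $\Delta\prec N^{-1/2}$. On $E_0$,
\begin{align*}
\theta^{(1)}-\theta'={}&\{\theta^{(0)}-\theta'-\hat H^-\Psi'(\theta^{(0)})\}-\hat H^-(\hat\rho-\rho)+(\hat H^--W)\Delta\\
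&+W\Delta+n^{-1/2}\Pi(\bar r).
\end{align*}
By \eqref{eq:lin} and Lemma~\ref{lem:pilot}, the first term is $\prec\epsilon^{1/4}N^{-1/2}$. The second has $L^2$ norm $O(1/(\ell\sqrt N))$, because $\hat H^-$ is bounded in $L^4$. The third is $\prec k^{-\kappa}N^{-1/2}$. Hence
\begin{equation}\label{eq:red}
\sqrt N(\theta^{(1)}-\theta')=\sqrt k\,\{\Pi(\bar r)+\sqrt n\,W\Delta\}+o_{L^2}(1).
\end{equation}
Let $x=n\sum_a(\nu_a-\hat\nu_a)^2/\hat\nu_a$, so that $x\prec1/k$. Define
\[
E=E_0\cap\{\|W-H^{-1}\|\le1/\tau\}\cap\{x\le k^{-3/4}\}.
\]
This event is determined by the first $R-1$ rounds, and $\Pr(E^c)=O(k^{-w})$ for every $w$. The leading term in \eqref{eq:red} is $\prec\sqrt k$, so its restriction to $E^c$ is $o_{L^2}(1)$. The bounds in Steps 2 and 3 hold uniformly on $E$.

\paragraph{Step 2: the designed statistic has the optimal variance.}
Draw $X$ from $P$ together with its label $a$. The law of this label is within $Ck^{-3/8}$ of $\hat\nu$ in total variation. We can therefore couple it with $\hat a\sim\hat\nu$ so that $\Pr(a\ne\hat a)\le Ck^{-3/8}$. Since $\|\beta\|\le C\tau$, \eqref{eq:res} gives $\|\beta(\hat a)-\dot m(X;\theta_0)\|_{L^p}=o(1)$. In particular $\bar\beta(\hat\nu)=o(1)$, and so
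\begin{equation}\label{eq:couple}
\|\hat f(\hat a)-\varphi(X)\|_{L^p}=o(1).
\end{equation}
By \eqref{eq:cont}, the norm of $\hat f$ under $\hat\nu$ satisfies $\|\hat f\|_{n,b}^2=V_{n,b}+o(1)$. By Lemma~\ref{lem:norm}(iii), $V_{n,b}$ is bounded uniformly in $n$ and $b$.

Let $r_1$ be any $b$-bit statistic representing $\hat f$ under $\hat\nu$. Define $\hat Z_1,J_1,D_1$ from its quantizer as in Section~\ref{sec:est}. By \eqref{eq:rep}, $\E_{\hat\nu}r_1\hat Z_1^\top=B$. Since $\Tr D_1J_1D_1^\top\le\Tr D_1B^\top$,
\[
0\le\E_{\hat\nu}\|r_1-D_1\hat Z_1\|^2\le\E_{\hat\nu}\|r_1\|^2-\Tr[B(J_1+\eta I)^{-1}B^\top].
\]
The chosen quantizer therefore satisfies
\begin{equation}\label{eq:ridge}
\Tr\hat\Gamma+\eta\|D\|_F^2=\Tr[B(J+\eta I)^{-1}B^\top]\le V_{n,b}+o(1).
\end{equation}
In particular, $\|D\|_F\le Ck^{1/8}$.

Under $\hat\nu$, the statistic $r=D\hat Z$ has covariance $\hat\Gamma$ and represents $DJs=\hat f-\eta Ds$. Since $\|s(a)\|^2\le1/\hat\nu_a\le\Lambda^7$, we have $\sup_a\|\eta Ds(a)\|=o(1)$. Combining \eqref{eq:couple}, \eqref{eq:cont}, \eqref{eq:ridge} and Lemma~\ref{lem:norm}(i) yields
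\begin{equation}\label{eq:gamma}
\Tr\hat\Gamma=V_{n,b}+o(1),\qquad \hat\Gamma\succeq\Sigma-o(1)I .
\end{equation}
The inequalities of Jensen and Rosenthal also give $\|r\|_{L^8(\hat\nu)}\le\Lambda^Ck^{1/8}$.

\paragraph{Step 3: change of measure.}
The actual labels have law $\nu$. With $t(a)=\nu_a/\hat\nu_a-1$, their likelihood ratio on one machine is
\[
\mathcal L=\prod_j(1+t(a_j))=1+\sum_jt(a_j)+\mathcal R .
\]
By orthogonality, $\E_{\hat\nu}\mathcal R^2=(1+x/n)^n-1-x\le x^2$ and $\E_{\hat\nu}(\mathcal L-1)^2\le2x$. Let $\mu=\E_\nu r=\E_{\hat\nu}[r\mathcal L]$. Then $\|\mu\|\le C\sqrt x$, and \eqref{eq:rep} gives
\[
\mu=\sqrt n\,(B-\eta D)\,\E_\nu s+O(x).
\]
Now $B\,\E_\nu s=-W\Delta$ and $n\|\E_\nu s\|^2=x$. Thus
\begin{equation}\label{eq:mean}
\|\mu+\sqrt n\,W\Delta\|\,1_E\le C(\sqrt{\eta x}+x)\prec k^{-5/8}.
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mom}
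\|\mathrm{Cov}_\nu(r)-\hat\Gamma\|\le\Lambda^Ck^{1/4}\sqrt x+Cx=o(1),\qquad \E_\nu\|r\|^4\le\Lambda^Ck^{1/2}.
\end{equation}

\paragraph{Step 4: conclusion.}
Given the first $R-1$ rounds, $\bar r$ is the mean of $(1-o(1))k$ independent copies of $r$. On $E$,
\[
\E_\nu\|\bar r-\Pi(\bar r)\|^2\le\E_\nu\|\bar r\|^4\le C(x^2+k^{-2}+\Lambda^Ck^{-5/2})=o(1/k).
\]
With \eqref{eq:red} and \eqref{eq:mean}, this shows
\[
\sqrt N(\theta^{(1)}-\theta')=1_E\,\sqrt k\,(\bar r-\mu)+o_{L^2}(1).
\]
The formula for the mean squared error follows from \eqref{eq:gamma} and \eqref{eq:mom}. Lyapunov's condition holds uniformly on $E$, by \eqref{eq:mom}. Hence the conditional characteristic function of $\sqrt k(\bar r-\mu)$ at $u$ is $\exp(-u^\top\hat\Gamma u/2)+o(1)$, uniformly for bounded $u$. The matrix $\hat\Gamma$ is determined by the first $R-1$ rounds. If $\Sigma$ is nonsingular, \eqref{eq:gamma} bounds $\hat\Gamma^{-1}$, and the studentized limit follows. \qed

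\begin{proof}[Proof of Corollary \ref{cor:eff}]
Suppose first that $k/\log N\to\infty$. Proposition~\ref{prop:ex}(a) gives $V_{n,b}\to\Tr\Sigma$. Then \eqref{eq:gamma} forces $\hat\Gamma\to\Sigma$ on $E$, whether or not $\Sigma$ is singular, and Step 4 gives both conclusions.

In general, put $w=\min\{b,kb/\log N,\log N\}\to\infty$ and $j=\lceil\sqrt w\log N/k\rceil$. Let each machine act as $j$ machines with $\lfloor n/j\rfloor$ observations and $\lfloor b/j\rfloor$ bits each. Then $jk/\log N\to\infty$ and $b/j\ge\sqrt w/2$. Whenever $j>1$, we have $jk\le2\log^{3/2}N$, so two rounds suffice and only $o(N)$ observations are discarded. The first case now applies.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
Fix $\zeta>0$. Choose a finitely valued function $a(x)$ with $\|\varphi-\E[\varphi\mid a]\|_{L^p}\le\zeta$. Let $s$ list an orthonormal basis of the mean zero functions of $a$ in $L^2(P)$. Then $s$ is bounded, and $\E[\varphi\mid a]=Bs$ with $B=\E\varphi s^\top$. For $t$ with all coordinates in $[-M,M]$, define
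\[
dP_t=(1+t^\top s/\sqrt N)\,dP .
\]
These laws lie in $\mathcal P_N(c)$ once $c$ is large in terms of $M$ and $s$. By \eqref{eq:target},
\begin{equation}\label{eq:loc}
\sqrt N(\theta(P_t)-\theta_0)=Bt+O(N^{-1/2}).
\end{equation}
The score of one machine at $t$ is $k^{-1/2}Z_t$, where
\[
Z_t=n^{-1/2}\sum_j\frac{s(X_j)}{1+t^\top s(X_j)/\sqrt N}.
\]
Write $Z=Z_0$. The following hold uniformly in $t$ and $n$: $\|Z_t-Z\|\le Ck^{-1/2}$ pointwise, $\E_t\|Z_t\|^4\le C$, and the likelihood ratio $dP_t^n/dP^n$ is within $Ck^{-1/2}$ of $1$ in $L^2(P^n)$.

\paragraph{Step 1: information in the transcript.}
Making all private randomness public can only help the protocol. Given the seed, the inputs that produce a given transcript form a product set. The machines therefore remain independent given the transcript and the seed. Let $v_i$ be the conditional mean of $Z_t$ on machine $i$ given both. The score of the transcript is $k^{-1/2}\sum_iv_i$. For $i\ne j$, conditional independence gives $\E_tv_iv_j^\top=\E_tZ_{t,i}Z_{t,j}^\top=0$. The Fisher information is thus $\mathcal I(t)=k^{-1}\sum_i\E_tv_iv_i^\top$.

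With the seed and the other machines' data fixed, the transcript is a function of $S_i$ taking at most $2^b$ values. By the product structure, conditioning on those other data does not change $v_i$. Let $U$ consist of a uniform index $i$, the seed, and the other machines' data drawn from $P_t$. We obtain a $b$-bit quantizer $Q$ with
\[
\mathcal I(t)=\mathrm{Cov}_t\big(\E_t[Z_t\mid Q,U]\big).
\]

\paragraph{Step 2: comparison with $t=0$.}
Keep $Q$ and the law of $U$, but draw the quantized data from $P$. Let $J(t)=\mathrm{Cov}_0(\E_0[Z\mid Q,U])$. For a unit vector $e$, put $y=\E_t[e^\top Z_t\mid Q,U]$, and let $\bar y$ be $y$ clipped at $\pm k^{1/8}$. The three uniform bounds above give
\begin{align*}
e^\top\mathcal I(t)e&=\E_t[2\bar y\,e^\top Z_t-\bar y^2]+\E_t(y-\bar y)^2\\
&\le\E_0[2\bar y\,e^\top Z-\bar y^2]+Ck^{-1/4}\le e^\top J(t)e+Ck^{-1/4}.
\end{align*}

Give the coordinates of $t$ independent priors with density $M^{-1}\cos^2(\pi u/(2M))$ on $[-M,M]$. The prior information is $\pi^2M^{-2}I$. Let $\bar{\mathcal I}$ and $J$ be the prior means of $\mathcal I(t)$ and $J(t)$. Including $t$ in the seed shows that $J=\mathrm{Cov}_0(\E_0[Z\mid Q,U])$ for a single $b$-bit quantizer $Q$.

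The multivariate van Trees inequality \cite{GL} states that the Bayes quadratic risk for $Bt$ is at least $\Tr[B(\bar{\mathcal I}+\pi^2M^{-2}I)^{-1}B^\top]$. It applies because, given the seed, the transcript probabilities are polynomials in $t$, and the prior vanishes on the boundary. With $\eta=2\pi^2/M^2$ and $N$ large, the Bayes risk is therefore at least
\[
v=\Tr[B(J+\eta I)^{-1}B^\top].
\]

\paragraph{Step 3: comparison with $V_{n,b}$.}
Put $D=B(J+\eta I)^{-1}$ and $r=D\,\E_0[Z\mid Q,U]$. Then
\[
\E_0\|r\|^2+\eta\|D\|_F^2=v,\qquad \E_0rZ^\top=B-\eta D .
\]
By \eqref{eq:rep} and Lemma~\ref{lem:norm}(ii), some $b$-bit statistic with the same law as $r$ represents $(B-\eta D)s$. Since $\|\eta D\|_F\le\sqrt{\eta v}$, \eqref{eq:cont} gives
\[
\sqrt{V_{n,b}}\le\sqrt v+C_0\zeta+C_0\|s\|_{L^p}\sqrt{\eta v},
\]
where $C_0$ depends only on $p$ and $d$. By \eqref{eq:loc}, uniformly over protocols, the square root of the normalized maximal risk is at least
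\[
\frac{\sqrt{V_{n,b}}-C_0\zeta}{1+C_0\|s\|_{L^p}\sqrt\eta}-o(1).
\]
The numbers $V_{n,b}$ are uniformly bounded. Choosing $\zeta$ small, then $M$ large, and then $c$ large proves the theorem. \qed

\section{Proof of Proposition \ref{prop:ex}}\label{app:ex}
Let $T=n^{-1/2}\sum_j\varphi(X_j)$. It is bounded in $L^q$ uniformly in $n$. As $n\to\infty$, it converges to $\mathbf N(0,\Sigma)$ in quadratic Wasserstein distance.

\paragraph{(a)}
If $r$ represents $\varphi$, Lemma~\ref{lem:norm}(i) gives $\E\|r\|^2=\Tr\Sigma+\E\|r-T\|^2$. The last term is at least the error of the best approximation of $T$ by $2^b$ points. For fixed $b$, this error converges to the corresponding error for $\mathbf N(0,\Sigma)$, which is positive if $\Sigma\ne0$.

For the upper bound, clip and round $T$ to a vector $T'$ with at most $2^{b-1}$ values. Since $p<q$, this can be done so that $\|T-T'\|_{L^p}\to0$ as $b\to\infty$, uniformly in $n$. Use the last bit to encode a random coordinate of $T-T'$ without bias, as in Lemma~\ref{lem:norm}(iii). The sum $r$ has conditional mean $T$ given the data, and $\|r-T\|_{L^2}\le C\|T-T'\|_{L^p}$.

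\paragraph{(b)}
Work on the range of $\Sigma$. Couple $\Sigma^{-1/2}T$ with a standard normal vector $Y$, independently of the seed, so that their $L^2$ distance tends to zero. For an event $E$ of probability $\Phi(u)$, we have $\|\E Y1_E\|\le\Phi'(u)$. The classical inequality $\Phi'(u)^2\le\frac2\pi\Phi(u)(1-\Phi(u))$ (see \cite{KD}) then gives $\E\|\E[Y\mid Q,U]\|^2\le2/\pi$ for every one-bit $Q$. If $r$ represents $\varphi$, it follows that
\[
\Tr\Sigma^{1/2}=\E\,r^\top\Sigma^{-1/2}T\le\{\sqrt{2/\pi}+o(1)\}\|r\|_{L^2}.
\]

For the reverse inequality, apply the triangle inequality to the principal components of $\varphi$. It then suffices to show $\limsup_n\|f\|_{n,1}\le\sqrt{\pi/2}$ for a scalar $f\in L^q$ with mean zero and variance one. Let $r$ be the centered sign of $n^{-1/2}\sum_jf(X_j)+\alpha\xi$, where $\alpha>0$ and $\xi$ is a standard normal seed. Then $\|r\|_{L^2}\le1$. With $h(z)=2\Phi(z/\alpha)-1$ and $T'=n^{-1/2}\sum_{j\ge2}f(X_j)$, the statistic $r$ represents
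\[
f_n(x)=\sqrt n\,\E\big[h(T'+f(x)/\sqrt n)-h(T'+f(X_1)/\sqrt n)\big].
\]
By the central limit theorem, $f_n(x)\to\sqrt{2/\{\pi(1+\alpha^2)\}}\,f(x)$. Since $|f_n|\le\|h'\|_\infty(|f|+1)$, the convergence also holds in $L^p$. Apply \eqref{eq:cont} and let $\alpha\to0$.

\paragraph{(c)}
Let $\Omega=\int\sqrt{F(1-F)}$, which is finite because $q>2$. The case $\Omega=0$ is trivial. Draw a threshold $y$ with density $w(y)=\sqrt{F(y)(1-F(y))}/\Omega$, which is the Neyman allocation familiar from current status designs. Then $r=(F(y)-1\{\varphi\le y\})/w(y)$ represents $\varphi$, and $\E r^2=\Omega^2$.

Conversely, by Lemma~\ref{lem:norm}(ii) we may take $X$ uniform on $(0,1)$ and $\varphi=F^{-1}(X)$. Let $s_M$ be the function $-\frac{d}{dx}\sqrt{x(1-x)}$ clipped at $\pm M$. It is nondecreasing and antisymmetric about $1/2$. For an event $E$ of probability $u$,
\[
|\E s_M1_E|\le\int_{1-u}^1s_M\le\sqrt{u(1-u)}.
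\]
Hence $\|\E[s_M\mid Q,U]\|_{L^2}\le1$ for every one-bit $Q$. Any $r$ representing $\varphi$ thus satisfies
\[
\|r\|_{L^2}\ge\E\varphi s_M=\int\!\!\int_{F(y)}^1s_M(x)\,dx\,dy .
\]
The right side increases to $\Omega$ as $M\to\infty$. \qed

\end{document}
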